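# The Best Error Bound for Projected Linear Equations over All Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded operator on a separable complex Hilbert space, with $I-A$ injective and of dense range. Solving $x=Ax+b$ by a projected (Galerkin or TD) equation amplifies the best approximation error. We determine the smallest asymptotic amplification that any basis can give. It equals $(1-\delta^2)^{-1/2}$, where $\delta\in[0,1]$ is an explicit quantity attached to the eigenvalues of $A$ with positive Fredholm index. A basis that makes the method converge for every solution exists if and only if $\delta<1$. No contraction or bounded inverse is assumed. The optimal basis is obtained nonconstructively and may be complex-valued even when $A$ is real. We evaluate the constant for two classes of Markov chains. For a positive recurrent replacement chain, average cost TD($\lambda$) fails for every basis and every $\lambda<1$, on a generic square-integrable bias function. For the time reversal of that chain, the optimal amplification is 1.

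**Outline.** 1. Introduction. 2. Technical lemmas. 3. Main results. 4. MDP applications. 5. Discussion.

## 1. Introduction

### 1.1 Projected Equations on General State Spaces

Consider an equation with solution $x^*$, and its projected form with solution $\bar x$:
$$x=Ax+b,\qquad\qquad x=\Pi(Ax+b).$$
Here $A$ is a bounded operator on a separable, infinite-dimensional, complex Hilbert space $H$, and $\Pi$ is the orthogonal projection on a finite-dimensional subspace $S\ne\{0\}$. Real problems are complexified.

**Standing assumption.** $I-A$ is injective and has dense range.

The solution $x^*$ may be any element of $H$, with $b=(I-A)x^*$.

*Example.* TD($\lambda$) policy evaluation in $H=L^2(\xi)$, including average cost problems without a spectral gap.

*Example.* Integral equations of the first or second kind.

### 1.2 Known Bounds for a Fixed Subspace

Let $B(A,S)$ be the least constant such that
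$$\|x^*-\bar x\|\le B(A,S)\,\|x^*-\Pi x^*\|\qquad\text{for all }x^*,$$
with $B(A,S)=\infty$ if the projected equation is singular.

- If $\|\Pi A\|\le\alpha<1$, the standard bound is $B(A,S)\le(1-\alpha^2)^{-1/2}$. See Tsitsiklis and Van Roy [2, 3] and the account in [1].
- Yu and Bertsekas [1] found the exact value without a contraction assumption: $B(A,S)=\sqrt{1+\sigma(G_2)}$, where $\sigma(G_2)$ is the spectral radius of a matrix of order $\dim S$.
- Mou, Pananjady and Wainwright [6] and Amortila, Jiang and Szepesvári [7] showed that factors of this kind cannot be avoided by any estimator, in certain observation models with prescribed features.

### 1.3 Optimizing over the Basis: Motivations

Yu and Bertsekas proposed their bound as a tool for selecting basis functions. This raises two questions.

**Motivation I.** How small can a good basis make the bound?

**Motivation II.** As basis functions are added, the distance $\|x^*-\Pi x^*\|$ tends to zero, but its multiplier may grow. Is there always a basis for which $\bar x\to x^*$?

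The answers need some notation. Call an operator $X$ *semi-Fredholm* if it is bounded below on a closed subspace of finite codimension. (Only this one-sided notion is used.) Its index is
$$\operatorname{ind}X=\dim\ker X-\dim\ker X^*\in\mathbb Z\cup\{-\infty\}.$$
These operators form an open set. The index is locally constant, additive under products, and unchanged by compact perturbations [17]. Let
$$\Lambda(X)=\{z\in\mathbb C:\ X-z\text{ is semi-Fredholm with negative index}\}.$$
This is an open subset of the spectrum of $X$.

Throughout, put
$$T=(I-A)^*,\qquad \Lambda=\Lambda(T).$$
The operator $T$ is injective with dense range, so $0\notin\Lambda$. A point $z\in\Lambda$ corresponds to an eigenvalue $1-\bar z$ of $A$ with positive index.

For $z\neq0$, let $\gamma(z)$ be the supremum of all $c\ge0$ such that
$$\|(T-z)w\|\ge c\,\|Tw\|\quad\text{for all $w$ in some closed subspace $W$ of finite codimension.}\tag{1}$$
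Define
$$\delta=\sup_{z\in\Lambda}\gamma(z),\qquad\qquad B^*(A)=\frac1{\sqrt{1-\delta^2}},\tag{2}$$
with $\delta=0$ if $\Lambda$ is empty. We will see that $\delta\le1$, so $B^*(A)\in[1,\infty]$.

We prove that no basis has asymptotic amplification below $B^*(A)$, and that some basis attains this value.

### 1.4 Earlier Work on the Choice of Basis

For boundedly invertible operators, the existence of a convergent projection method is classical [9]. Brown [10] obtains convergent finite sections from quasidiagonality. Ghosh and Bellemare [8] use nearly invariant feature spaces to stabilize off-policy TD.

The closest work is the theory of quasitriangular operators, begun by Halmos [11]. We use one deep result from it.

**Theorem A (Apostol, Foiaş and Voiculescu [13]; see [14]).** *If $X$ is a bounded operator on $H$ and $\Lambda(X)=\emptyset$, there are finite-rank orthogonal projections $P_n\to I$ strongly with $\|(I-P_n)XP_n\|\to0$.*

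The converse is due to Douglas and Pearcy [12]. For invertible $I-A$, these two results already decide when the amplification can tend to 1. Our lower bound is a quantitative form of the index obstruction of [11, 12]. Lemma 5 adapts a device behind the distance formulas in [14].

Theorem A controls absolute errors, whereas $B(A,S)$ depends on errors relative to $\|Tv\|$. Without a bounded inverse, the two are not comparable. Lemma 3 bridges this gap by maximizing a determinant, as is done in rank-revealing factorizations [16]. Its constants must be independent of the dimension, unlike those in the Gaussian regularization bound of [15].

## 2. Technical Lemmas for the Optimal Bound

For an injective operator $X$, put
$$\theta_X(S)=\max_{0\ne v\in S}\frac{\operatorname{dist}(Xv,S)}{\|Xv\|}.$$
Write $\Pi_U$ for the orthogonal projection on $U$. A sequence of finite-dimensional subspaces is *complete* if their projections tend strongly to $I$.

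The first lemma is the known oblique projection form of the Yu–Bertsekas constant [4, 5].

**Lemma 1.** $B(A,S)=(1-\theta_T(S)^2)^{-1/2}$.

*Proof.* A vector $x\in S$ solves the projected equation exactly when $x^*-x\perp TS$. Since $S$ and $TS$ have equal dimension,
$$\theta_T(S)=\|(I-\Pi)\Pi_{TS}\|=\|(I-\Pi_{TS})\Pi\|.$$
So the equation is nonsingular exactly when $\theta_T(S)<1$. In that case the error $e=x^*-\bar x$ ranges over $(TS)^\perp$, and $x^*-\Pi x^*=(I-\Pi)e$. The minimum of $\|(I-\Pi)e\|^2$ over unit vectors $e\perp TS$ is $1-\theta_T(S)^2$. ∎

**Lemma 2.** *Suppose (1) holds with $z\ne0$ and $c>0$. If $\|F\|<c$, then $T-z+FT$ is bounded below on $W$ and has the same index as $T-z$.*

*Proof.* For $w\in W$ and $0\le t\le1$,
$$|z|\,\|w\|\le(1+1/c)\|(T-z)w\|,\qquad \|(T-z+tFT)w\|\ge(1-\|F\|/c)\|(T-z)w\|.$$
So the whole path is semi-Fredholm, and its index is constant. ∎

The next lemma finds a nearly invariant subspace that captures the large part of a matrix and avoids its small part.

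**Lemma 3.** *Let $M$ be a complex square matrix of any order, let $r>0$, and let $0<\varepsilon\le1/2$. There is a subspace $Z$, possibly zero, such that*

- *(a) $\operatorname{dist}(Mv,Z)\le2\varepsilon\|Mv\|$ for $v\in Z$;*
- *(b) $\|Mv\|\ge(\varepsilon r/3)\|v\|$ for $v\in Z$;*
- *(c) $\operatorname{dist}(Mx,MZ)\le(14r/\varepsilon)\|x\|$ for all $x$.*

*Proof.* By scaling, take $r=1$. Let $m$ be the uniform probability measure on the unit circle. For $\|E\|\le\varepsilon$, put
$$N_E(z)=M-z(I+E),\qquad f(E)=\int\log|\det N_E(z)|\,dm(z).$$
Jensen's formula gives $f(E)=\log|\det(I+E)|+\sum_i\log^+|\mu_i|$, where the $\mu_i$ are the eigenvalues of $M(I+E)^{-1}$. So $f$ is finite and continuous. Fix a maximizer $E$, and put
$$\tilde M=M(I+E)^{-1},\qquad K=(1+\varepsilon)/\varepsilon .$$

*Step 1: a resolvent inequality.* For unit vectors $u,v$, let
$$h(z)=v^*\operatorname{adj}(N_E(z))\,u=-\det\begin{pmatrix}N_E(z)&u\\ v^*&0\end{pmatrix},\qquad E_0=(I-uu^*)E(I-vv^*).$$
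The difference $E-E_0$ has the form $ua^*+a'v^*$. Row and column operations therefore show that $h$ is unchanged when $E$ is replaced by $E_0$.

For $|\omega|=1$, the matrix $E_\omega=E_0+\omega\varepsilon uv^*$ has norm at most $\varepsilon$, and
$$\det N_{E_\omega}(z)=\det N_{E_0}(z)-z\omega\varepsilon h(z).$$
The mean of $\log|p+\omega q|$ over $\omega$ is $\log\max(|p|,|q|)$. Averaging the inequality $f(E)\ge f(E_\omega)$ thus gives
$$f(E)\ge\int\log|\varepsilon h|\,dm,\qquad\text{that is,}\qquad\int\log|v^*N_E^{-1}u|\,dm\le\log(1/\varepsilon).$$
Since $(\tilde M-z)^{-1}=(I+E)N_E(z)^{-1}$, we obtain
$$\int\log|v^*(\tilde M-z)^{-1}u|\,dm(z)\le\log K\qquad\text{for all unit }u,v.\tag{3}$$

*Step 2: the large eigenvalues.* Let $Y$ be the sum of the generalized eigenspaces of $\tilde M$ for eigenvalues of modulus at least 1. For $u\in Y$, the rational function $g(z)=v^*(\tilde M-z)^{-1}u$ has no poles in the open unit disc. Jensen's inequality and (3) give $|g(0)|\le K$. Hence
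$$\|\tilde My\|\ge\|y\|/K\qquad(y\in Y).\tag{4}$$

*Step 3: the small eigenvalues.* Suppose $Y^\perp\neq\{0\}$. This space is invariant under $\tilde M^*$, and all eigenvalues of the restriction $D$ lie in the open unit disc.

For orthonormal $u,v\in Y^\perp$, the function $z^2g(z)$ is holomorphic on $|z|\ge1$, including infinity, where it equals $-v^*\tilde Mu$. Jensen's inequality at infinity and (3) give
$$|\langle Dv,u\rangle|\le K.\tag{5}$$
Take a unit eigenvector $q$ of $D$ and a unit vector $v\in Y^\perp$ orthogonal to it. Applying (5) to the pair $v,q$ and to the pair $(v\pm q)/\sqrt2$ gives $|\langle Dv,v\rangle|\le3K+1\le4K$. By (5) again, $\|Dv\|\le5K$. Since $\|Dq\|<1$,
$$\|(I-\Pi_Y)\tilde M\|=\|D\|\le6K.\tag{6}$$
The bound also holds trivially if $Y^\perp=\{0\}$.

*Step 4: the subspace.* Take $Z=(I+E)^{-1}Y$, so that $MZ=Y$. Part (a) follows from $\|I-(I+E)^{-1}\|\le2\varepsilon$. Part (b) follows from (4) and $(1-\varepsilon)/K\ge\varepsilon/3$. Part (c) follows from (6) and $6K(1+\varepsilon)\le14/\varepsilon$. ∎

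## 3. Main Results

### 3.1 The Lower Bound

A negative index supplies more orthogonality relations than a subspace can accommodate. A dimension count turns this into a bound.

**Lemma 4.** *Let $z\in\Lambda$ and $0<c<\gamma(z)$. There is a finite-dimensional subspace $N$ such that every $S$ with $\eta:=\|(I-\Pi)|_N\|<1$ satisfies*
$$\theta_T(S)\ge c\sqrt{1-\eta^2}.$$

*Proof.* Take $W$ as in (1), of codimension $d$. The restriction $(T-z)|_W:W\to H$ is bounded below and has index $\operatorname{ind}(T-z)-d\le-d-1$. Hence there is a subspace $N\perp(T-z)W$ of dimension $d+1$.

Since $\eta<1$, the space $\Pi N$ also has dimension $d+1$. Impose on $v\in S$ the conditions
$$v\in W,\qquad (T-z)v\perp S\ominus\Pi N.$$
These are at most $\dim S-1$ linear conditions, so they have a solution $v\ne0$.

Put $u=(T-z)v$. Then $u\perp N$, and $\Pi u=\Pi y$ for some $y\in N$. Therefore
$$\|\Pi u\|^2=-\langle(I-\Pi)u,(I-\Pi)y\rangle\le\|(I-\Pi)u\|\,\frac{\eta}{\sqrt{1-\eta^2}}\,\|\Pi u\|.$$
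This implies $\|(I-\Pi)u\|\ge\sqrt{1-\eta^2}\,\|u\|$. Finally, $(I-\Pi)u=(I-\Pi)Tv$ and $\|u\|\ge c\|Tv\|$. ∎

Since $\theta_T\le1$, the lemma shows that $\delta\le1$. Along a complete sequence $\eta\to0$, and $\eta=0$ when $S\supset N$. Lemma 1 now gives the first theorem, which is trivial if $\Lambda$ is empty.

**Theorem 1.** *Under the standing assumption, every complete sequence $(S_k)$ satisfies*
$$\liminf_{k\to\infty}B(A,S_k)\ge B^*(A).$$
*Moreover, for each $C<B^*(A)$ there is a finite-dimensional $N$ such that $B(A,S)>C$ for every finite-dimensional $S\supset N$.*

Notes:

- The subspaces need not be nested and may depend on $A$ in any way.
- The bound covers real bases for real problems, since complexification preserves $B(A,S)$.

### 3.2 Two Obstacles to Attaining Theorem 1

1. Theorem A does not apply when $\Lambda\neq\emptyset$. Lemma 5 removes $\Lambda$ by a relative perturbation of size $\delta$.
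2. Theorem A gives only absolute errors. Lemma 6 converts them to relative errors.

**Lemma 5.** *If $\delta<1$, there is an operator $E$ with $\|E\|\le\delta$ such that $X=(I+E)T$ has $\Lambda(X)=\emptyset$.*

*Proof.* Let $\Delta=\{z\ne0:\gamma(z)\le\delta\}$. If $\Delta$ is empty, take $E=0$. Otherwise choose a sequence $z_j\in\Delta$ that has every point of $\Delta$ as a subsequential limit.

Choose unit vectors $w_j$ successively so that
$$\|(T-z_j)w_j\|\le(\delta+1/j)\|Tw_j\|$$
and the spaces $\operatorname{span}\{w_j,Tw_j\}$ are mutually orthogonal. This is possible because orthogonality confines $w_j$ only to a closed subspace of finite codimension, and $\gamma(z_j)\le\delta$. Define
$$E\,Tw_j=-\frac{\delta}{\delta+1/j}\,(T-z_j)w_j,$$
and let $E$ vanish on the orthogonal complement of the vectors $Tw_j$. By orthogonality, $\|E\|\le\delta$. Also $\|(X-z_j)w_j\|\le\|T\|/j$.

We check that no $z$ belongs to $\Lambda(X)$.

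- If $z\in\Delta$, then $X-z$ tends to zero along an orthonormal sequence. So it is not semi-Fredholm.
- If $z\ne0$ and $z\notin\Delta$, then $\gamma(z)>\delta\ge\|E\|$. Thus $z\notin\Lambda$, and Lemma 2 gives $\operatorname{ind}(X-z)=\operatorname{ind}(T-z)\ge0$.
- If $z=0$, note that $I+E$ is invertible. So $X$ has dense range and cannot have negative index. ∎

**Lemma 6.** *Let $X$ be bounded and injective, with dense range and $\Lambda(X)=\emptyset$. Every finite orthonormal set extends to an orthonormal basis whose initial spans $S_k$ satisfy $\theta_X(S_k)\to0$.*

*Proof.* *Step 1: a complete sequence.* Take $P_n$ from Theorem A. Choose positive numbers $\varepsilon_n\to0$ with $\|(I-P_n)XP_n\|\le\varepsilon_n^4$. For large $n$, apply Lemma 3 to $M_n=P_nX|_{P_nH}$ with $\varepsilon=\varepsilon_n$ and $r=\varepsilon_n^2$. Call the resulting subspace $Z_n$.

For $v\in Z_n$, part (b) gives
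$$\|Xv-M_nv\|\le\varepsilon_n^4\|v\|\le3\varepsilon_n\|M_nv\|.$$
Together with (a), this yields
$$\operatorname{dist}(Xv,Z_n)\le\frac{5\varepsilon_n}{1-3\varepsilon_n}\|Xv\|.$$
For any $x\in H$, parts (c) and (a) give
$$\operatorname{dist}(M_nP_nx,Z_n)\le(14+2\|X\|)\,\varepsilon_n\|x\|.$$
Since $M_nP_nx\to Xx$ and $X$ has dense range, $(Z_n)$ is complete. We have also shown that $\theta_X(Z_n)\to0$.

*Step 2: containing a given subspace exactly.* Fix a finite-dimensional $U$. Put $L=(X|_U)^{-1}\Pi_{XU}$, so that $LX$ is a bounded projection onto $U$.

The maps $C_n=LX\Pi_{Z_n}|_U$ tend to the identity of $U$. For large $n$, define $D_n:U\to H$ by
$$D_nu=u-\Pi_{Z_n}C_n^{-1}u.$$
Then $\|D_n\|\to0$. Put
$$J_n=I+D_nLX,\qquad J_n'=I+XD_nL.$$
Both tend to $I$ in norm, and $XJ_n=J_n'X$.

We have $J_n\Pi_{Z_n}C_n^{-1}u=u$ for $u\in U$, so $J_nZ_n\supset U$. Uniformly over $v\in Z_n$,
$$\operatorname{dist}(XJ_nv,J_nZ_n)\le\big(\|J_n'-J_n\|+\|J_n\|\,\theta_X(Z_n)\big)\|Xv\|=o(1)\,\|XJ_nv\|.$$
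Thus $\theta_X(J_nZ_n)\to0$.

By induction we obtain finite-dimensional spaces $U_1\subset U_2\subset\cdots$ with dense union, such that $U_1$ contains the given orthonormal set and $\theta_X(U_j)\le1/j$.

*Step 3: the intermediate dimensions.* Define a linear map $F$ on $XU_{j+1}$ by
$$F=-(I-\Pi_{U_j})\ \text{ on }XU_j,\qquad F=-(I-\Pi_{U_{j+1}})\ \text{ on }XU_{j+1}\ominus XU_j.$$
Then $\|F\|\le2/j$, and $(I+F)X$ leaves both $U_j$ and $U_{j+1}$ invariant.

Triangularize the induced map on $U_{j+1}/U_j$. This gives nested invariant subspaces $S$ of every intermediate dimension. Each satisfies $\operatorname{dist}(Xv,S)\le\|FXv\|$ for $v\in S$, so $\theta_X(S)\le2/j$.

Extend the given set to an orthonormal basis of $U_1$, and continue along this chain. ∎

### 3.3 The Optimal Bound

Suppose $\delta<1$. Take $X=(I+E)T$ from Lemma 5. It is injective with dense range, so Lemma 6 supplies a basis. Since $Tv=Xv-ETv$,
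$$\theta_T(S_k)\le\delta+(1+\delta)\,\theta_X(S_k)\longrightarrow\delta.$$
Lemma 1 and Theorem 1 then give $B(A,S_k)\to B^*(A)$. If $\delta=1$, Theorem 1 gives the same conclusion for every basis. This proves the main result.

**Theorem 2.** *Let $A$ be bounded on a separable, infinite-dimensional, complex Hilbert space, with $I-A$ injective and of dense range. Every finite orthonormal set extends to an orthonormal basis whose initial spans satisfy*
$$\lim_{k\to\infty}B(A,S_k)=B^*(A)=\frac1{\sqrt{1-\delta^2}}.$$
*No complete sequence of subspaces has a smaller lower limit.*

The constant $B(A,S_k)$ refers to a worst case solution that may change with $k$. The next theorem shows that a single generic solution suffers the same loss. Call an orthonormal basis *admissible* if its projected equations are nonsingular for all large $k$, and write $\bar x_k$ for their solutions.

**Theorem 3.** *Under the assumptions of Theorem 2:*

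- *(a) An admissible basis with $\bar x_k\to x^*$ for every $x^*\in H$ exists if and only if $\delta<1$.*
- *(b) For each admissible basis, all $x^*$ in a dense $G_\delta$ subset of $H$ satisfy*
$$\limsup_{k\to\infty}\frac{\|x^*-\bar x_k\|}{\|x^*-\Pi_{S_k}x^*\|}\ge B^*(A).$$
- *(c) If $\delta=1$, then for each admissible basis the sequence $(\bar x_k)$ is unbounded for all $x^*$ in a dense $G_\delta$ set.*

*Proof.* Write $\bar x_k=Q_kx^*$, where $Q_k$ is a bounded projection onto $S_k$. Since $I-Q_k=(I-Q_k)(I-\Pi_{S_k})$, we have $\|I-Q_k\|=B(A,S_k)$.

Part (c) follows from Theorem 1 and the Banach–Steinhaus theorem. Part (a) follows from (c) and Theorem 2.

For (b), fix $0<C<B^*(A)$ and a large integer $n$. Consider the set of $x$ such that
$$\|x-Q_kx\|>C\|x-\Pi_{S_k}x\|\qquad\text{for some }k\ge n.$$
It is open. By Theorem 1, for each large $k$ some vector $e_k$ satisfies the inequality. So does $s+te_k$, for every $s\in S_k$ and $t\ne0$. The set is therefore dense. Intersect over $n$ and rational $C$, and apply Baire's theorem. ∎

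The proofs of (b) and (c) apply unchanged to real problems with real bases and real $x^*$.

**Proposition 1 (Comparison with the Standard Bound).**

- *(a) $B^*(A)=1$ if and only if $\Lambda=\emptyset$. This holds whenever the spectrum of $A$ has empty interior.*
- *(b) If $\Lambda\subset\{z:t_1\le|z|\le t_2\}$ with $0<t_1\le t_2$, then $\delta\le(t_2-t_1)/(t_2+t_1)$.*
- *(c) If the essential spectral radius $r_e$ of $A$ is less than 1, then $B^*(A)\le(1-r_e^2)^{-1/2}$.*
- *(d) If $I-A$ is invertible with condition number $\kappa$, then $B^*(A)\le(\kappa+1)/(2\sqrt\kappa)$.*

*Proof.* Since $T$ is bounded, $\gamma>0$ on $\Lambda$. Together with the openness of $\Lambda$, this gives (a).

For (b), take $z\in\Lambda$ and $0<c<\gamma(z)\le1$. Lemma 2, applied with $F=\pm cI$, shows that both $z/(1+c)$ and $z/(1-c)$ lie in $\Lambda$. Hence $(1+c)/(1-c)\le t_2/t_1$.

For (c), the operator $T-z$ is Fredholm of index zero when $|z-1|>r_e$. So (b) applies with $t_1=1-r_e$ and $t_2=1+r_e$. For (d), use $t_1=1/\|T^{-1}\|$ and $t_2=\|T\|$. ∎

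Notes:

- Part (c) is the standard bound with the norm replaced by the essential spectral radius. The norm of $A$ may be arbitrarily large.
- Part (a) covers compact $I-A$. Thus every equation of the first kind with a compact, injective operator of dense range has an asymptotically optimal Galerkin basis, for exact data.

## 4. MDP Applications and Exact Values of the Bound

Let $P$ be the transition operator of a Markov chain with invariant probability $\pi$, and assume $L^2(\pi)$ is separable and infinite-dimensional. For $\alpha\in(0,1]$ and $\lambda\in[0,1)$, TD($\lambda$) uses
$$A=(1-\lambda)\alpha P(I-\lambda\alpha P)^{-1},\qquad I-A=(I-\alpha P)(I-\lambda\alpha P)^{-1}.$$

- *Discounted case:* $\alpha<1$ and $H=L^2(\xi)$, where $\xi$ is the sampling distribution.
- *Average cost case:* $\alpha=1$, $\xi=\pi$, and the chain is ergodic. Here $H$ is the orthogonal complement of the constants, and $x^*$ is the bias function. The standing assumption holds because $P$ and $P^*$ fix only constants.

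For $0<\beta\le1$, the map $t_\beta(w)=(1-\beta w)/(1-\lambda\beta w)$ sends the open unit disc onto the open disc $\mathcal D_\beta$ whose diameter is the real interval between
$$t_1=\frac{1-\beta}{1-\lambda\beta}\qquad\text{and}\qquad t_2=\frac{1+\beta}{1+\lambda\beta}.$$
Put
$$d_\beta=\frac{t_2-t_1}{t_2+t_1}=\frac{\beta(1-\lambda)}{1-\lambda\beta^2},\qquad C(\beta,\lambda)=\frac1{\sqrt{1-d_\beta^2}}=\frac{1-\lambda\beta^2}{\sqrt{(1-\beta^2)(1-\lambda^2\beta^2)}}.$$

### 4.1 Exploration Case

**Proposition 2.** *Let $\alpha<1$, and let $d\xi/d\pi$ be bounded above and away from zero. Then $B^*(A)\le C(\alpha,\lambda)$. If $P$ is reversible, then $B^*(A)=1$.*

*Proof.* The two $L^2$ norms are equivalent, so the spectrum of $P$ is the same in both. It lies in the closed unit disc, and it is real when $P$ is reversible. Apply Proposition 1(b) and (a). ∎

The bound does not depend on how far $\xi$ is from $\pi$, although the basis attaining it does.

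### 4.2 Chains That Remember Their Past

The adjoint $P^*$ in $L^2(\pi)$ is the transition operator of the reversed chain. It is an isometry when the current state determines the previous one.

**Theorem 4.** *Let $\xi=\pi$. Suppose $P^*-\rho V$ is compact, where $0<\rho\le1$ and $V$ is a non-surjective isometry of $L^2(\pi)$. Then*
$$B^*(A)=C(\alpha\rho,\lambda).$$
*In particular, $B^*(A)=\infty$ if $\alpha=\rho=1$.*

*Proof.* Put $\beta=\alpha\rho$. Removing the constants changes neither $\Lambda$ nor $\gamma$, so we may calculate on $L^2(\pi)$. There $T-T_0$ is compact, where $T_0=t_\beta(V)$.

If $z=t_\beta(w_0)$ with $|w_0|<1$, then $T_0-z$ is $V-w_0$ times an invertible operator. It is therefore bounded below and has negative index. For $z$ outside $\overline{\mathcal D_\beta}$, it is invertible. Since $\Lambda$ is open, $\Lambda=\mathcal D_\beta$.

An isometry is the restriction of a unitary operator to an invariant subspace. For $z\in\mathcal D_\beta$, the spectral theorem thus gives
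$$\|(T_0-z)w\|\ge c(z)\|T_0w\|\quad\text{for all }w,\qquad c(z)=\inf_{0\neq\zeta\in\partial\mathcal D_\beta}\frac{|\zeta-z|}{|\zeta|}.$$
For each $\eta>0$, compactness gives a closed subspace of finite codimension on which $\|(T-T_0)w\|\le\eta\|(T_0-z)w\|$. Letting $\eta\to0$ shows that $\gamma(z)\ge c(z)$.

If $\beta<1$, take $z_0=2t_1t_2/(t_1+t_2)$, the inverse of the point $0$ with respect to the circle $\partial\mathcal D_\beta$. On this circle $|\zeta-z_0|=d_\beta|\zeta|$. Hence $\delta\ge d_\beta$, and Proposition 1(b) gives equality.

If $\beta=1$, the circle has equation $|\zeta|^2=t_2\operatorname{Re}\zeta$. For small $z>0$ this gives $c(z)^2\ge1-2z/t_2$. Hence $\delta=1$. ∎

**Example 1 (machine replacement).** The state $i\in\{0,1,\dots\}$ is the age of a machine. It moves to $i+1$ with probability $p_i\in(0,1)$, and to $0$ otherwise. Suppose $p_i\to p>0$ and the weights $\pi_i\propto p_0\cdots p_{i-1}$ are summable.

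In the orthonormal basis $e_i=\mathbf 1_{\{i\}}/\sqrt{\pi_i}$, we have $Pe_{i+1}=\sqrt{p_i}\,e_i$. So $P^*-\sqrt p\,V$ is compact, where $Ve_i=e_{i+1}$. Theorem 4 has the following consequences.

- *Discounted TD(0).* The optimal amplification is exactly $(1-\alpha^2p)^{-1/2}$.
- *Average cost.* Take $p=1$, for instance with $\pi_i\propto e^{-\sqrt i}$. Fix any $\lambda<1$ and any orthonormal basis. Either infinitely many projected equations are singular, or the TD($\lambda$) solutions are unbounded for a generic square-integrable bias function.
- *Time reversal.* For the reversed chain, $T$ is a compact perturbation of $t_\beta(V^*)$. The index of $T-z$ is $1$ inside $\mathcal D_\beta$ and $0$ outside its closure. Thus $\Lambda=\emptyset$ and $B^*(A)=1$, even in the average cost case.

**Example 2 (histories as states).** Let $(o_t)$ be a stationary ergodic process on a finite alphabet, with positive entropy rate. Take the history $s_t=(\dots,o_{t-1},o_t)$ as the state, as one may under partial observation.

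Then $(P^*f)(s_t)=f(s_{t-1})$, which defines an isometry. It is not surjective, because $o_t$ is not a function of $s_{t-1}$. Hence $B^*(A)=C(\alpha,\lambda)$, whatever the law of the process. This shows that Proposition 2 is sharp, and the case $\lambda=0$ shows that Proposition 1(c) and (d) are sharp.

For discounted TD(0), a single feature causes the whole loss. The proof of Lemma 4 applies with $W=H$, $z=1-\alpha^2$ and $c=\alpha$. The subspace $N$ is then spanned by one function $\phi$ with $P\phi=\alpha\phi$. Every finite-dimensional $S$ containing $\phi$ has
$$B(A,S)=\frac1{\sqrt{1-\alpha^2}},$$
so no finite set of additional features improves on the standard bound.

## 5. Discussion

For bounded $A$ with $I-A$ injective and of dense range, formula (2) gives:

- the exact asymptotic limit on what basis selection can do for the Yu–Bertsekas bound;
- a necessary and sufficient condition for the existence of a convergent basis;
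- bounds under exploration that depend on the spectrum of $A$ rather than its norm;
- an explicit dependence on $\lambda$ of the unavoidable amplification, for the chains of Theorem 4.

Two questions remain. Theorem 2 uses complex scalars, and we have not shown that a real basis always attains the same value for a real problem. It also gives no rate of convergence and no way to find the optimal basis by simulation.
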